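# Short Proofs of the Guarantees for Decentralized Data Fusion and Active Sensing with Mobile Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

The decentralized data fusion and active sensing (D²FAS) algorithm of Chen *et al.* (2012) comes with two guarantees. Its predictions coincide with those of a centralized sparse Gaussian process approximation, and the walks chosen by its sensors have nearly maximum entropy. This paper gives short, self-contained proofs of both at full strength. The first follows from one matrix product, which yields the mean and the covariance together. The second follows from two traces and the inequality $1+x\le e^x$, with no imported determinant theorem. The simpler argument also proves more: for $K$ sensors and walks of length $L$, it relaxes the hypothesis by a factor of $\sqrt{KL}$ and divides the bound on the entropy loss by at least $KL$.

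## 1 Introduction

Mobile sensors that monitor a road network must pool their observations and decide where to go next. Done centrally, the first task takes time cubic in the number of observations, and the second takes time exponential in the number of sensors. In D²FAS (Chen *et al.*, 2012), the sensors instead exchange fixed-size summaries and plan in small groups. Its ideas were later carried over to parallel regression (Chen *et al.*, 2013) and mobility-on-demand systems (Chen *et al.*, 2015).

How little is needed to prove that this decentralization is sound? The question has two parts, one for each theorem of Chen *et al.* (2012), and we discuss each with the closest earlier work.[^1]

**Data fusion.** Their Theorem 1 equates the decentralized prediction with the *partially independent training conditional* (PITC) approximation of Quiñonero-Candela and Rasmussen (2005). The original proof expands an inverse by the matrix inversion lemma and then simplifies the mean and covariance in turn. The underlying algebra is classical: it relates the covariance and information forms of the Kalman update (Anderson and Moore, 1979; see also Henderson and Searle, 1981). The textbook treatment for Gaussian processes obtains the mean from a push-through identity and the covariance from the inversion lemma (Rasmussen and Williams, 2006, Section 2.1.2).

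We rearrange the push-through computation so that one product settles both. The saving here is in the derivation only, and no new identity is claimed.

**Active sensing.** Their Theorem 2 bounds the entropy lost by ignoring weak correlations between groups of sensors. Its difficulty lies in bounding $\det(I+X)$ from below, where the $N\times N$ matrix $X$ holds the normalized ignored correlations. The original proof estimates the spectral radius $\rho$ of $X$ and then invokes a determinant approximation theorem of Ipsen and Lee, whose error is governed by $N\rho^2$ (see Ipsen and Lee, 2011, Theorem 2.1, for a later version). Entrywise bounds go back to Ostrowski (1937). The sharp one is due to Brent *et al.* (2014, Corollary 3), who use Fredholm's determinant series, Gelfand's formula, and comparison with an extremal matrix. Together with Fischer's inequality, their bound would also yield the improved constant below.

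We keep the matrix $X$ and the use of its zero trace from Ipsen and Lee. We keep the entrywise estimate and the final comparison of maximizers from Chen *et al.* What changes is the lower bound: we obtain it by applying the easy *upper* bound to $-X$.

The contributions of this paper are:

- Proving the equivalence to PITC from a single displayed computation (Section 3 and Appendix A);
- Proving the active sensing guarantee without a spectral radius theorem, a matrix series, or a cited determinant inequality (Section 4 and Appendix B);
- Replacing the factor $K^{1.5}L^{2.5}$ in that guarantee by $KL^2$, at no extra cost.

[^1]: The original proofs are in the appendices of arXiv:1206.6230. They are summarized here from memory, for credit and comparison only. No step below depends on them.

## 2 Gaussian Process Regression

Let $V$ be the set of road segments, and let the measurements $\{Z_s\}_{s\in V}$ form a *Gaussian process* (GP). For lists $B,B'$ of segments, write $\mu_B$ for the prior mean of $Z_B$ and $\Sigma_{BB'}$ for the prior covariance of $Z_B$ with $Z_{B'}$. Fix a support set $U\subset V$ shared by all sensors, and put

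$$\Gamma_{BB'}\triangleq\Sigma_{BU}\Sigma_{UU}^{-1}\Sigma_{UB'},\qquad \Sigma_{BB'|U}\triangleq\Sigma_{BB'}-\Gamma_{BB'}.$$

The latter is the covariance conditional on $Z_U$.

Sensor $k\in\{1,\ldots,K\}$ has observed the values $z_{D_k}$ on the segments $D_k$. Let $D$ list $D_1,\ldots,D_K$ in order, and let $\Lambda$ be block-diagonal with blocks $\Sigma_{D_kD_k|U}$. On a set $Y$ of unobserved segments, PITC predicts a Gaussian with

$$\mu^{\rm PITC}_{Y|D}\triangleq\mu_Y+\Gamma_{YD}(\Gamma_{DD}+\Lambda)^{-1}(z_D-\mu_D),\tag{1}$$

$$\Sigma^{\rm PITC}_{YY|D}\triangleq\Sigma_{YY}-\Gamma_{YD}(\Gamma_{DD}+\Lambda)^{-1}\Gamma_{DY}.\tag{2}$$

D²FAS is defined only when the covariance matrices $\Sigma_{UU}$ and $\Sigma_{D_kD_k|U}$ are invertible. They are then positive definite, and so are $\Lambda$ and $\Gamma_{DD}+\Lambda$. No particular kernel is assumed.

## 3 Decentralized Data Fusion

Each sensor compresses its data onto $U$, and the results are added. The definitions in this section and the next are those of Chen *et al.* (2012).

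**Definition 1 (Local Summary)** *Sensor $k$ computes*

$$\dot z_U^k\triangleq\Sigma_{UD_k}\Sigma_{D_kD_k|U}^{-1}(z_{D_k}-\mu_{D_k}),\qquad \dot\Sigma_{UU}^k\triangleq\Sigma_{UD_k}\Sigma_{D_kD_k|U}^{-1}\Sigma_{D_kU}.$$

**Definition 2 (Global Summary)** *After exchanging local summaries, every sensor computes*

$$\ddot z_U\triangleq\sum_{k=1}^K\dot z_U^k,\qquad \ddot\Sigma_{UU}\triangleq\Sigma_{UU}+\sum_{k=1}^K\dot\Sigma_{UU}^k.$$

*Remark.* Because $\Lambda$ is block-diagonal, these sums can be written as

$$\ddot z_U=\Sigma_{UD}\Lambda^{-1}(z_D-\mu_D),\qquad \ddot\Sigma_{UU}-\Sigma_{UU}=\Sigma_{UD}\Lambda^{-1}\Sigma_{DU}.\tag{3}$$

In particular, $\ddot\Sigma_{UU}$ is positive definite.

**Theorem 1 (Chen *et al.*, 2012)** *For any set $Y$ of unobserved segments, let*

$$\overline\mu_Y\triangleq\mu_Y+\Sigma_{YU}\ddot\Sigma_{UU}^{-1}\ddot z_U,\qquad \overline\Sigma_{YY}\triangleq\Sigma_{YY}-\Sigma_{YU}\big(\Sigma_{UU}^{-1}-\ddot\Sigma_{UU}^{-1}\big)\Sigma_{UY}.\tag{4}$$

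**A.** *These define a Gaussian distribution $\mathcal N(\overline\mu_Y,\overline\Sigma_{YY})$ that is the same at every sensor.*

**B.** *$\overline\mu_Y=\mu^{\rm PITC}_{Y|D}$ and $\overline\Sigma_{YY}=\Sigma^{\rm PITC}_{YY|D}$.*

Part A holds because (4) involves only the prior and the global summary, and because

$$\overline\Sigma_{YY}=\Sigma_{YY|U}+\Sigma_{YU}\ddot\Sigma_{UU}^{-1}\Sigma_{UY}\tag{5}$$

is a sum of positive semidefinite matrices. Part B is proved in Appendix A.

*Remark.* The proof never expands $(\Gamma_{DD}+\Lambda)^{-1}$. It takes the weight matrix that the sensors apply to the data and multiplies it by $\Gamma_{DB}$. The case $B=D$ identifies the weights with those of PITC, and the case $B=Y$ gives the covariance.

## 4 Decentralized Active Sensing

Sensor $k$ next picks a walk $w_k$ from the set $W_k$ of walks of length $L$ that start at its position. The unobserved segments on $w_k$ form a set $Y_{w_k}$ with at most $L$ elements. A joint walk $w=(w_1,\ldots,w_K)$ covers $Y_w\triangleq\bigcup_kY_{w_k}$. A centralized planner would choose a joint walk $w^*$ maximizing

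$$\overline{\mathbb H}[Z_{Y_w}]\triangleq\tfrac12\log\big((2\pi e)^{|Y_w|}\det\overline\Sigma_{Y_wY_w}\big).\tag{6}$$

In the model of Chen *et al.* (2012), the vectors $Z_{D_1},\ldots,Z_{D_K},Z_{Y_{w_1}},\ldots,Z_{Y_{w_K}}$ are conditionally independent given $Z_U$. The first term of (5) therefore vanishes between different sensors. So, for $s\in Y_{w_k}$ and $s'\in Y_{w_{k'}}$ with $k\ne k'$,

$$\big[\overline\Sigma_{Y_wY_w}\big]_{ss'}=\Sigma_{sU}\ddot\Sigma_{UU}^{-1}\Sigma_{Us'}.\tag{7}$$

Two sensors plan together whenever such an entry can be large.

**Definition 3 (Coordination Graph)** *Fix $\varepsilon>0$. Distinct sensors $k,k'$ are adjacent iff $|\Sigma_{sU}\ddot\Sigma_{UU}^{-1}\Sigma_{Us'}|>\varepsilon$ for some $w_k\in W_k$, $w_{k'}\in W_{k'}$, $s\in Y_{w_k}$, and $s'\in Y_{w_{k'}}$. The connected components are denoted by $\mathcal V_1,\ldots,\mathcal V_{\mathcal K}$, and $\kappa\triangleq\max_n|\mathcal V_n|$.*

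Write $w_{\mathcal V_n}\triangleq(w_k)_{k\in\mathcal V_n}$ and $Y_{w_{\mathcal V_n}}\triangleq\bigcup_{k\in\mathcal V_n}Y_{w_k}$. Group the rows and columns of $\overline\Sigma_{Y_wY_w}$ by component.[^2] Let $\widehat\Sigma_{Y_wY_w}$ keep the diagonal blocks $\overline\Sigma_{Y_{w_{\mathcal V_n}}Y_{w_{\mathcal V_n}}}$ and be zero elsewhere.

In D²FAS, each component maximizes its own entropy. The resulting joint walk $\widehat w$ therefore maximizes

$$\widehat{\mathbb H}[Z_{Y_w}]\triangleq\sum_{n=1}^{\mathcal K}\overline{\mathbb H}\big[Z_{Y_{w_{\mathcal V_n}}}\big]=\tfrac12\log\big((2\pi e)^{|Y_w|}\det\widehat\Sigma_{Y_wY_w}\big).\tag{8}$$

The guarantee is expressed through

$$\xi\triangleq\max_{n,\,w_{\mathcal V_n},\,i,\,i'}\Big|\Big[\big(\overline\Sigma_{Y_{w_{\mathcal V_n}}Y_{w_{\mathcal V_n}}}\big)^{-1}\Big]_{ii'}\Big|.\tag{9}$$

This definition presupposes that the diagonal blocks are invertible. Since they are covariance matrices, $\widehat\Sigma_{Y_wY_w}$ is positive definite. An empty block has determinant $1$.

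**Theorem 2 (Performance Guarantee)** *If $\tau\triangleq KL^2\kappa\xi\varepsilon<1$, then*

$$\overline{\mathbb H}[Z_{Y_{w^*}}]-\overline{\mathbb H}[Z_{Y_{\widehat w}}]\le\frac12\log\frac1{1-\tau^2}.$$

The proof is in Appendix B. Two remarks relate it to the original result.

*Remark* 1. Theorem 2 of Chen *et al.* (2012) is the same statement with $\tau$ replaced by $\tau_0\triangleq K^{1.5}L^{2.5}\kappa\xi\varepsilon=\sqrt{KL}\,\tau$. It follows at once, since $\tau\le\tau_0$. Moreover, when $\tau_0<1$, Bernoulli's inequality gives $(1-\tau^2)^{KL}\ge1-\tau_0^2$, so

$$\frac12\log\frac1{1-\tau^2}\le\frac1{KL}\cdot\frac12\log\frac1{1-\tau_0^2}.$$

*Remark* 2. The improvement comes from omitting a step. An argument through the spectral radius bounds each of up to $KL$ squared eigenvalues by $\tau^2$, for a total of $\tau_0^2$. But their sum is a trace, which can be read off the entries, and the whole sum is at most $\tau^2$.

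[^2]: Segments shared by sensors in one component do not affect the proof. Under the hypothesis of Theorem 2, different components share no segment. Indeed, a shared $s$ would have $\overline\Sigma_{ss}\le\varepsilon$ by (7). Since $A_{ss}[A^{-1}]_{ss}\ge1$ for positive definite $A$ by Cauchy–Schwarz, this would force $\tau\ge\xi\varepsilon\ge1$.

## 5 Conclusion

Both guarantees of D²FAS follow from the definitions in a few lines. The equivalence to PITC is one classical product used twice. The larger simplification is in the active sensing guarantee, where one scalar inequality gives both sides of the determinant estimate and the resulting bound is at least $KL$ times smaller. Like the original, this guarantee concerns the entropy (6) under the conditional independence assumption, and makes no claim about the entropy under the full GP.

## References

Anderson, B. D. O. and Moore, J. B. (1979). *Optimal Filtering*. Prentice-Hall.

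Brent, R. P., Osborn, J. H., and Smith, W. D. (2014). Bounds on determinants of perturbed diagonal matrices. arXiv:1401.7084. See also *Linear Algebra Appl.*, **466** (2015), 21–26.

Chen, J., Low, K. H., Tan, C. K.-Y., Oran, A., Jaillet, P., Dolan, J., and Sukhatme, G. (2012). Decentralized data fusion and active sensing with mobile sensors for modeling and predicting spatiotemporal traffic phenomena. In *Proc. UAI*. arXiv:1408.2046; extended version arXiv:1206.6230.

Chen, J., Cao, N., Low, K. H., Ouyang, R., Tan, C. K.-Y., and Jaillet, P. (2013). Parallel Gaussian process regression with low-rank covariance matrix approximations. In *Proc. UAI*. arXiv:1305.5826.

Chen, J., Low, K. H., Yao, Y., and Jaillet, P. (2015). Gaussian process decentralized data fusion and active sensing for spatiotemporal traffic modeling and prediction in mobility-on-demand systems. *IEEE Trans. Autom. Sci. Eng.*, **12**(3), 901–921.

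Henderson, H. V. and Searle, S. R. (1981). On deriving the inverse of a sum of matrices. *SIAM Review*, **23**(1), 53–60.

Ipsen, I. C. F. and Lee, D. J. (2011). Determinant approximations. arXiv:1105.0437.

Ostrowski, A. M. (1937). Über die Determinanten mit überwiegender Hauptdiagonale. *Comment. Math. Helv.*, **10**, 69–96.

Quiñonero-Candela, J. and Rasmussen, C. E. (2005). A unifying view of sparse approximate Gaussian process regression. *JMLR*, **6**, 1939–1959.

Rasmussen, C. E. and Williams, C. K. I. (2006). *Gaussian Processes for Machine Learning*. MIT Press.

## A Proof of Theorem 1B

Let $M\triangleq\Sigma_{YU}\ddot\Sigma_{UU}^{-1}\Sigma_{UD}\Lambda^{-1}$. By (3), we have $\overline\mu_Y=\mu_Y+M(z_D-\mu_D)$ and, for any list $B$ of segments,

$$M\Gamma_{DB}=\Sigma_{YU}\ddot\Sigma_{UU}^{-1}\big(\ddot\Sigma_{UU}-\Sigma_{UU}\big)\Sigma_{UU}^{-1}\Sigma_{UB}=\Sigma_{YU}\big(\Sigma_{UU}^{-1}-\ddot\Sigma_{UU}^{-1}\big)\Sigma_{UB}.$$

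Taking $B=Y$ gives $\overline\Sigma_{YY}=\Sigma_{YY}-M\Gamma_{DY}$. Taking $B=D$ gives $M\Gamma_{DD}=\Gamma_{YD}-M\Lambda$, that is, $M=\Gamma_{YD}(\Gamma_{DD}+\Lambda)^{-1}$. Hence $\overline\mu_Y$ and $\overline\Sigma_{YY}$ equal (1) and (2). ∎

## B Proof of Theorem 2

Fix any joint walk $w$, drop the subscripts $Y_wY_w$, and let

$$E\triangleq\overline\Sigma-\widehat\Sigma,\qquad X\triangleq\widehat\Sigma^{-1}E,\qquad\text{so that}\quad\overline\Sigma=\widehat\Sigma(I+X).$$

The eigenvalues $\lambda_i$ of $X$ are real, because $X$ is similar to the symmetric matrix $\widehat\Sigma^{-1/2}E\,\widehat\Sigma^{-1/2}$.

**Two traces.** The diagonal blocks of $E$ vanish, and $|E_{ij}|\le\varepsilon$ by (7) and Definition 3. The matrix $\widehat\Sigma^{-1}$ is block-diagonal, with blocks of order at most $\kappa L$ and entries of magnitude at most $\xi$. So $X$ has zero diagonal and $|X_{ij}|\le\kappa L\xi\varepsilon$. Since $X$ has order at most $KL$,

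$$\sum_i\lambda_i=\operatorname{tr}X=0,\qquad\sum_i\lambda_i^2=\operatorname{tr}X^2=\sum_{i,j}X_{ij}X_{ji}\le(KL)^2(\kappa L\xi\varepsilon)^2=\tau^2<1.$$

**A change of sign.** Every $|\lambda_i|$ is thus below $1$, so $0<1\pm\lambda_i\le e^{\pm\lambda_i}$. Multiplying over $i$ shows that both $\prod_i(1+\lambda_i)$ and $\prod_i(1-\lambda_i)$ lie in $(0,1]$. Therefore

$$1\ \ge\ \prod_i(1+\lambda_i)\ \ge\ \prod_i(1+\lambda_i)(1-\lambda_i)\ \ge\ 1-\sum_i\lambda_i^2\ \ge\ 1-\tau^2.\tag{10}$$

The third inequality applies $(1-a)(1-b)\ge1-a-b$, valid for $a,b\ge0$, repeatedly to the factors $1-\lambda_i^2$.

**The two maximizers.** By (6) and (8),

$$\overline{\mathbb H}[Z_{Y_w}]-\widehat{\mathbb H}[Z_{Y_w}]=\tfrac12\log\det(I+X)=\tfrac12\log\prod_i(1+\lambda_i).$$

Use the upper bound in (10) at $w^*$, then the optimality of $\widehat w$ for (8), and then the lower bound in (10) at $\widehat w$:

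$$\overline{\mathbb H}[Z_{Y_{w^*}}]\le\widehat{\mathbb H}[Z_{Y_{w^*}}]\le\widehat{\mathbb H}[Z_{Y_{\widehat w}}]\le\overline{\mathbb H}[Z_{Y_{\widehat w}}]+\frac12\log\frac1{1-\tau^2}.\qquad∎$$
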